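# QUANTUM HEAVY-TAILED LINEAR BANDITS: MINIMAX RATES FOR FINITE ACTION SETS AND FOR THE HEAVIEST TAILS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $d$-dimensional linear bandits whose rewards satisfy $\mathbb E|Y_a|^{1+\alpha}\le1$ and are accessed through quantum oracles. The optimal horizon factor $T^{(1-\alpha)/(1+\alpha)}$ is known, but for $\alpha<1$ the existing bounds disagree on the power of $d$. For polynomially many actions, we determine this power for every $\alpha$. Its worst-case value is $\max\{2\alpha/(1+\alpha),1/2\}$, with a transition at $\alpha=1/3$. For $\alpha\le1/3$, we also determine the dependence on the number of actions $n$, for all $n\le e^{\sqrt d}$. For compact action sets and $\alpha\le1/9$, the minimax regret is $\widetilde\Theta\big(\min\{T,\,d^{1/2+\alpha/(1+\alpha)}T^{(1-\alpha)/(1+\alpha)}\}\big)$, so neither previous bound was tight. Our lower bounds allow arbitrary quantum memory. They rest on a Gaussian change of measure whose direction may depend on the learner's transcript. The compact-action algorithm removes truncation bias by steering its exploration distribution to a place where the bias is nearly uncorrelated with the actions.

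## 1 INTRODUCTION

Linear structure lets a learner evaluate many actions by sampling a few. Heavy tails weaken this benefit. A robust estimator discards rare rewards, and the resulting bias need not be linear in the action. Classical work has therefore treated the number of arms, the dimension and the horizon as separate sources of difficulty (Bubeck et al., 2013; Tajdini et al., 2025).

In the quantum model of Wan et al. (2023), each round applies the reward unitary of one chosen action, or its inverse. Wu et al. (2023) introduced heavy tails into this model. Anonymous (2026) then showed that the minimax regret with $K$ arms is, up to logarithms,

$$\Phi(K):=T\min\{1,(K/T)^{1/r}\},\qquad r:=\frac{1+\alpha}{2\alpha}\ge1 .$$

For linear bandits with $n$ actions, that paper places the minimax regret between $\Phi(d)$ and $\Phi(d^{(r+1)/2}\log n)$. For compact action sets, it places it between $\Phi(d)$ and $\Phi(d^{r/2+1})$.

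At $\alpha=1$ the finite-action bounds agree for polynomial $n$, and Liu et al. (2026b) closed the compact gap. For $\alpha<1$, Wu et al. (2027, Remark 4.2) record both gaps as open. We obtain the following results.

- **Finite action sets.** For polynomial $n\ge d$ and every $\alpha$, the minimax regret is $\Phi(\min\{n,d^{\max\{1,r/2\}}\})$ up to logarithms. For $\alpha\le1/3$ and $n\le e^{\sqrt d}$, it is $\Phi(\min\{n,d^{r/2}\log n\})$.
- **Compact action sets.** For $\alpha\le1/9$, the minimax regret is $\Phi(d^{(r+1)/2})$ up to logarithms. Both earlier bounds are improved for every $\alpha<1/3$.
- **A change of measure for adaptive quantum queries.** We bound the exponential moments of a Gaussian parameter along a direction selected from the transcript. This controls what a learner can predict about actions it has never played.

Table 1: The coefficient of $T^{(1-\alpha)/(1+\alpha)}$, up to powers of $\log(dT)$, when regret is sublinear. Prior bounds are from Anonymous (2026).

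| Setting | Prior LB | Prior UB | Ours (LB and UB) |
|---|---|---|---|
| $\alpha\ge\frac13$, $n=\mathrm{poly}(d)$ | $d^{\frac{2\alpha}{1+\alpha}}$ | $d^{\frac12+\frac{\alpha}{1+\alpha}}$ | $d^{\frac{2\alpha}{1+\alpha}}$ |
| $\alpha\le\frac13$, $d^{r/2}\le n\le e^{\sqrt d}$ | $d^{\frac{2\alpha}{1+\alpha}}$ | $d^{\frac12+\frac{\alpha}{1+\alpha}}(\log n)^{\frac{2\alpha}{1+\alpha}}$ | $d^{\frac12}(\log n)^{\frac{2\alpha}{1+\alpha}}$ |
| $\alpha\le\frac19$, compact | $d^{\frac{2\alpha}{1+\alpha}}$ | $d^{\frac12+\frac{2\alpha}{1+\alpha}}$ | $d^{\frac12+\frac{\alpha}{1+\alpha}}$ |

Appendix A discusses related work. Appendices B and C contain the proofs.

## 2 PROBLEM SETTING

### 2.1 Heavy-tailed linear bandits

Fix $\alpha\in(0,1]$ and $T\ge d\ge2$. The learner knows these quantities and a compact action set $\mathcal A$ in the unit ball of $\mathbb R^d$. Action $a$ has a finitely supported reward $Y_a$ with

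$$\mu(a):=\mathbb EY_a=a^\top\theta,\qquad \|\theta\|_2\le1,\qquad \mathbb E|Y_a|^{1+\alpha}\le1 .$$

The regret is $\mathsf{Reg}_T=\mathbb E\sum_{t\le T}(\max_a\mu(a)-\mu(a_t))$.

We write $A\lesssim B$ if $A\le C\log^C(dT)\,B$ with $C$ depending only on $\alpha$, and $A\asymp B$ if this holds in both directions. Factors of $\log n$ are never hidden. Logarithms are natural unless a base is shown.

### 2.2 Quantum reward-oracle model

Each action has a unitary $\mathcal O_a$ with

$$\mathcal O_a|0\rangle|0\rangle=\sum_y\sqrt{\Pr(Y_a=y)}\,|y\rangle|\psi_{a,y}\rangle .$$

Its behavior on other inputs is part of the instance. In round $t$, the learner chooses $a_t$ classically and applies $\mathcal O_{a_t}$ or $\mathcal O_{a_t}^\dagger$. Between rounds it may perform arbitrary quantum operations and keep quantum memory.

For $d\le n\le\infty$, define

$$\mathcal R(d,n,T)=\sup_{|\mathcal A|\le n}\ \inf_{\text{policy}}\ \sup_{\text{instance}}\mathsf{Reg}_T ,$$

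where $n=\infty$ allows every compact set.

## 3 FINITE ACTION SETS

### 3.1 Lower bounds

**Theorem 3.1 (Minimax lower bound).** *For every $\alpha\in(0,1]$ and $d\le n\le\infty$,*

$$\mathcal R(d,n,T)\gtrsim\Phi(d)+\Phi\Big(\min\big\{n,\ d^{r/2}\min\{\log n,\sqrt d\}\big\}\Big).$$

*Proof sketch.* Take $e^{\Theta(k)}$ random unit vectors with $k\le c\sqrt d$, and let $\theta$ point along one of them with length $\Delta$. A typical action has mean about $\Delta/\sqrt d$. This mean can be hidden in an event of amplitude about $(\Delta/\sqrt d)^r$. As long as only typical actions are played, finding the best one should take $k(\sqrt d/\Delta)^r$ queries.

The difficulty is that a few bits of information could point to an atypical action, whose oracle is much more informative. We show that any transcript is substantially correlated with only $O(T)$ actions. Our change of measure shows that each of these is still typical when it first becomes correlated with the transcript. ∎

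### 3.2 Algorithms and improved regret bounds

Let $\widehat\mu_s(a)$ be a quantum estimate of $\mu(a)$ with accuracy $s$, which costs $\lesssim s^{-r}$ queries. For $s=2^{-J}\sigma$, define

$$Y(a;\sigma,s)=\widehat\mu_\sigma(a)+\sum_{j=1}^J4^j\xi_j\big(\widehat\mu_{2^{-j}\sigma}(a)-\widehat\mu_{2^{1-j}\sigma}(a)\big),\qquad \xi_j\sim\mathrm{Bernoulli}(4^{-j}). \tag{1}$$

All coins and estimates are independent. Term $j$ is computed only if $\xi_j=1$. We use this estimator inside phased elimination.

**Algorithm 1** Multilevel estimation on a finite active set

Input: active set $\mathcal V$ and accuracy $\Delta$.

1. Choose $a_1,\dots,a_N\in\mathcal V$, with $N=O(d)$ and repetitions allowed, such that $V=\sum_ia_ia_i^\top$ spans $\mathcal V$ and $a^\top V^+a\le1$ on $\mathcal V$.
2. Set $J=\lceil\log_4N\rceil$, $\sigma=\Delta/(6\sqrt{J+1})$ and $s=2^{-J}\sigma$.
3. Predict $\mu(a)$ by $a^\top V^+\sum_ia_iY(a_i;\sigma,s)$.
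4. Repeat Step 3 $O(\log(2|\mathcal V|))$ times and return the median for each action.

**Theorem 3.2 (Finite-action regret).** *For every $\alpha\in(0,1]$,*

$$\mathcal R(d,n,T)\lesssim\Phi\big(\min\{n,\ d^{\max\{1,r/2\}}\log n\}\big).$$

*This matches Theorem 3.1 for every $\alpha$ when $n$ is polynomial in $dT$, and for all $n\le e^{\sqrt d}$ when $\alpha\le1/3$.*

**Remark 3.3 (Source of the improvement).** Linear reconstruction amplifies bias by $\sqrt d$, but it does not amplify independent fluctuations. Equation (1) controls the two separately. It evaluates $O(d)$ actions at accuracy about $\Delta$, and only $O(1)$ actions at accuracy about $\Delta/\sqrt d$. These two costs cross at $\alpha=1/3$.

## 4 GENERAL ACTION SETS

### 4.1 Minimax rate

**Theorem 4.1 (Compact-action regret).** *Let $\alpha\le1/3$ and $\zeta=\max\{\frac12,\frac3{r+1},\frac{6-r}4\}$. Then*

$$\Phi(d^{r/2+1/2})\ \lesssim\ \mathcal R(d,\infty,T)\ \lesssim\ \Phi(d^{r/2+\zeta}).$$

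*For $\alpha\le1/9$ we have $\zeta=1/2$, and hence*

$$\mathcal R(d,\infty,T)\asymp\min\Big\{T,\ d^{\frac12+\frac{\alpha}{1+\alpha}}\,T^{\frac{1-\alpha}{1+\alpha}}\Big\}.$$

The previous upper bound corresponds to $\zeta=1$, and ours has $\zeta<1$ whenever $\alpha<1/3$. For $\alpha\le1/9$, Theorems 3.2 and 4.1 show that Theorem 3.1 is tight for every $n$. In this range, the cost of a larger action set stops growing at $\log n\approx\sqrt d$.

### 4.2 Algorithms and improved regret bounds

The algorithm spends a few accurate evaluations to find a design on which coarse evaluations suffice. Let $\epsilon$ be a fine accuracy and $s=\epsilon/\gamma$ a coarse one. Let $b(a)$ be the expected difference between the fine and coarse estimates, divided by $3s$. Lemma B.5 gives a variable $X(a)\in[-1,1]$ with mean $b(a)$.

**Algorithm 2** Construction of a debiased design

Input: finite active set $\mathcal V$, accuracy $\epsilon$, entropy level $h$ and ratio $\gamma$. The parameters $m,\ell,N$ are set in Proposition C.4.

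1. Set $V\leftarrow d\epsilon^2I$.
2. Apply Lemma C.3 to $(\mathcal V,V,m)$. If it returns a partition, stop. Otherwise it returns a subset $S$ and a dimension $D$. Let $\pi$ be uniform on $S$.
3. For the current $\pi$, let $x(a)\in\mathbb R^D$ denote the top $D$ principal components of $V^{-1/2}a$, centered and scaled to unit variance.
4. Repeat the following step a number of times drawn uniformly from $\{0,\dots,N-1\}$. Obtain a kernel $Q$ for $(\pi,x,\ell,\gamma)$ from Lemma C.2. Draw $a'\sim\pi$. With probability $(1+X(a'))/2$, replace $\pi(\cdot)$ by $\pi(\cdot)Q(\cdot,a')$ and recompute $x$.
5. Store $(\pi,x,D,H)$, where $H=\mathbb E_\pi[a\,x(a)^\top]$. Set $V\leftarrow V+8D\,HH^\top$ and return to Step 2.

*Proof sketch of Theorem 4.1.* While $b$ is correlated with the actions, Step 4 increases $\mathbb E_\pi b$ in expectation. Since $b$ is bounded, this cannot last. A typical iterate therefore has little correlation, and coarse estimates give nearly unbiased regression on it.

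The walk uses up entropy, so it needs a rich subset of actions. When no such subset remains, the action set splits into $e^{\widetilde O(h)}$ cells, and coarse estimates resolve the differences within each cell. Chaining over $h=\sqrt d,2\sqrt d,\dots,d$ then estimates every action. ∎

**Remark 4.2 (Resources).** Our algorithms keep no quantum state between actions. Quantum memory across actions therefore gives at most a polylogarithmic gain in the regimes that we settle. Algorithm 2 is not computationally efficient.

## 5 CONCLUSION

We determined the minimax regret of quantum heavy-tailed linear bandits for polynomially many actions at every moment order, and for all action-set sizes when $\alpha\le1/9$. We do not determine the compact-action rate for $1/9<\alpha<1$. The threshold $1/9$ comes from our algorithm, and we do not claim that the rate changes there.

## A RELATED WORK

**Quantum bandits.** The closest work is Anonymous (2026), whose model we adopt. Algorithm 1 takes its small-support design and action-wise medians from that paper and from Liu et al. (2026a). Liu et al. (2026b) handle quantum memory through a posterior Fisher-information bound in fixed directions. Lemma B.2 instead gives exponential moments in transcript-dependent directions, which our union bound needs.

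**Misspecified linear bandits.** Nearly orthogonal actions are the standard hard instance under misspecification (Du et al., 2020; Lattimore et al., 2020). Lemma B.1 combines them with rare-event rewards and the hybrid argument of Bennett et al. (1997). That argument alone does not give the factor $\min\{\log n,\sqrt d\}$.

**Estimation tools.** Equation (1) is a randomized multilevel estimator (Giles, 2008; Rhee and Glynn, 2015). Luo et al. (2026) also use this device for quantum heavy-tailed estimation. The even-moment bound in Lemma C.1 is Sidel'nikov's (1974) inequality. Conditioning until a bounded potential stops changing is familiar from correlation rounding (Barak et al., 2011).

## B OMITTED PROOFS FOR FINITE ACTION SETS

### B.1 Lower-bound proofs

**Oracles.** For $\kappa\in(0,1]$ and $x\in[-1,1]$, put $B=\kappa^{-2/(1+\alpha)}$, $\vartheta=\arcsin\kappa$, and

$$\phi=\cos\tfrac\vartheta2\,|0\rangle+\sin\tfrac\vartheta2\Big(\sqrt{\tfrac12+\tfrac x4}\,|B\rangle+\sqrt{\tfrac12-\tfrac x4}\,|{-B}\rangle\Big),\qquad O(\kappa,x)=2\phi\phi^\top-I .$$

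This oracle is its own inverse. Its reward is nonzero with probability $\kappa^2$, has $(1+\alpha)$-th moment $1$, and has mean $\kappa^{1/r}x/2$. Let $O_0=2|0\rangle\langle0|-I$. Since $\|2\phi\phi^\top-2\phi'\phi'^\top\|_F\le4\|\phi-\phi'\|$,

$$\|O(\kappa,x)-O_0\|_F\le4\kappa,\qquad \|O(\kappa,x)-O(\kappa,x')\|_F\le4\kappa|x-x'|. \tag{2}$$

For $0<|\mu|\le1/2$, the oracle $O[\mu]:=O((2|\mu|)^r,\operatorname{sign}\mu)$ has mean $\mu$. Set $O[0]=O_0$.

**Policies.** Purify everything in a policy except its action choices. A transcript $\tau=(a_1,\dots,a_t)$ with prefixes $\tau_i$ then has probability $\|\psi_\tau\|^2$, where

$$\psi_\tau=A_{\tau_t}\mathcal O_{a_{t-1}}A_{\tau_{t-1}}\cdots\mathcal O_{a_1}A_{\tau_1}|0\rangle,\qquad \sum_aA_{\tau a}^\dagger A_{\tau a}=I. \tag{3}$$

The operators $A_\tau$ do not depend on the instance. If the oracles at some fixed times are replaced by fixed contractions, the squared norms over transcripts of length $t$ still sum to at most one.

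**Lemma B.1 (Nearly orthogonal actions).** *Let $\mathcal A$ consist of $n'\ge2$ unit vectors with pairwise inner products at most $\beta\le1/2$ in absolute value. Every policy has worst-case regret at least $c\,\Phi(K)$, where $K=\min\{n',\beta^{-r}\}$.*

*Proof.* Let $\Delta=\frac12\min\{1,(K/32T)^{1/r}\}$. Draw $a^*$ uniformly, set $\theta=\Delta a^*$, and give action $a$ the oracle $O[a^\top\theta]$.

Compare this with the null instance in which every oracle is $O_0$, switching one query at a time. Switching query $t$ changes the state by at most $\mathbb E_0\|\mathcal O_{a_t}-O_0\|$ in trace distance, because $a_t$ is classical. By (2), the total variation distance between the two transcripts, averaged over $a^*$, is at most

$$4T(2\Delta)^r(1/n'+\beta^r)\le1/4 .$$

The expected fraction of rounds spent on $a^*$ is therefore at most $1/n'+1/4\le3/4$. Every other action has gap at least $\Delta/2$. ∎

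Now fix $\kappa$ and $L>0$. For $g\in\mathbb R^d$, the *clipped instance* gives action $a$ the oracle

$$O_a(g)=O\big(\kappa,\operatorname{clip}_{[-1,1]}(a^\top g/L)\big).$$

Let $p(\tau\mid g)$ be its transcript law. Let $E_1,\dots,E_9$ be the matrix units on the span of $|0\rangle,|B\rangle,|{-B}\rangle$.

**Lemma B.2 (Transcript-dependent change of measure).** *Let $g\sim N(0,I_d)$, and let $\tau\sim p(\cdot\mid g)$ have length $t\le T$. Let $h_\tau\in\mathbb R^d$ be any function of $\tau$ with $\sum_{i<t}(a_i^\top h_\tau)^2\le U$ for every $\tau$. Then*

$$\mathbb E\exp\big(h_\tau^\top g-\tfrac12\|h_\tau\|^2\big)\le\exp\big(24\kappa\sqrt{TU}/L\big).$$

*Proof.* Shift the Gaussian integral separately for each $\tau$. The left side becomes $\mathbb E_g\sum_\tau p(\tau\mid g+h_\tau)$. Fix $g$ and write

$$O_{a_i}(g+h_\tau)=O_{a_i}(g)+\sum_{j=1}^9\delta_{ij}(\tau)E_j .$$

By (2), $\sum_{i,j}\delta_{ij}(\tau)^2\le U':=16\kappa^2U/L^2$.

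For $\iota\in\{0,\dots,9\}^{t-1}$, let $|\iota|$ count the nonzero entries. Let $\psi^\iota_\tau$ be the vector (3) for parameter $g$, with query $i$ replaced by $E_{\iota_i}$ whenever $\iota_i\ne0$. Let $\delta_\iota(\tau)=\prod_{i:\iota_i\neq0}\delta_{i\iota_i}(\tau)$. Expanding the product and applying Cauchy–Schwarz gives, for every $\lambda>0$,

$$p(\tau\mid g+h_\tau)=\Big\|\sum_\iota\delta_\iota(\tau)\psi_\tau^\iota\Big\|^2\le\Big(\sum_\iota\lambda^{-|\iota|}\delta_\iota(\tau)^2\Big)\Big(\sum_\iota\lambda^{|\iota|}\|\psi^\iota_\tau\|^2\Big).$$

The first factor equals $\prod_i(1+\lambda^{-1}\sum_j\delta_{ij}(\tau)^2)$, which is at most $e^{U'/\lambda}$ for every $\tau$. Since $\sum_\tau\|\psi_\tau^\iota\|^2\le1$, the second factor sums over $\tau$ to at most $(1+9\lambda)^T$. Optimizing $\lambda$ gives $\exp(6\sqrt{TU'})$. ∎

**Proposition B.3 (Random action sets).** *There is a universal $c>0$ with the following property. If $\log T\le k\le c\sqrt d$, there is a set of $n=\lceil e^{240k}\rceil$ unit vectors on which every policy has worst-case regret at least*

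$$c\,T\min\big\{1,\ \sqrt{d/\log T}\,(k/T)^{1/r}\big\}.$$

*Proof.* Set

$$L=\sqrt{8(6+\log(64T^2))},\qquad \kappa=\min\big\{k/T,\ (L/2\sqrt d)^r\big\},\qquad \rho=\kappa^{1/r}/(2L).$$

For small $c$, the dimension is large and $L\le\sqrt d/4$. Draw $g_1,\dots,g_n$ independently from $N(0,I_d)$, and take the vectors $g_j/\|g_j\|$ as actions.

Call $a$ *typical* for $g$ if $|a^\top g|\le L$. For $\tau$ of length $T$, let $\mathbf 1_\tau(g)$ indicate that $\sqrt d/2\le\|g\|\le2\sqrt d$ and that every action in $\tau$ is typical. Steps 1 and 2 fix the action set independently of the policy.

*Step 1: a transcript exposes few actions.* For a sequence $\tau$ of at most $T$ actions, define

$$M_\tau=\frac kT\sum_ia_ia_i^\top,\qquad G_\tau=M_\tau(I+M_\tau)^{-2},\qquad \mathcal S_\tau=\Big\{a\in\mathcal A:a^\top G_\tau a>\frac1{4k}\Big\}.$$

Then $\operatorname{tr}G_\tau\le k$ and $\|G_\tau\|\le1$. An independent standard Gaussian $g$ therefore satisfies $\mathbb Ee^{g^\top G_\tau g/4}\le e^{k/2}$. Also $\Pr(\|g\|^2<d/4)\le e^{-d/4}$.

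Fix the indices of the actions in $\tau$ and condition on those vectors. Each other action lies in $\mathcal S_\tau$ independently, with probability at most

$$e^{-d/4}+e^{k/2-d/(64k)}\le n^{-2}.$$

The probability that $2T$ of them do so is at most $n^{-2T}$. There are at most $2n^T$ index sequences. Hence, except with probability $2n^{-T}$,

$$|\mathcal S_\tau|\le3T\quad\text{for every }\tau. \tag{4}$$

*Step 2: the vectors $g_j$ imitate a Gaussian.* By (2),

$$O_a(g)=O_0+4\kappa\sum_{j=1}^9\chi_j(a^\top g)E_j$$

for fixed functions with $|\chi_j|\le1$. Set $\chi_0=1$. Consider the at most $(100n)^T$ functions

$$\varphi_{\tau,\iota,\iota'}(g)=\mathbf 1_\tau(g)\prod_{i<T}\chi_{\iota_i}(a_i^\top g)\,\chi_{\iota'_i}(a_i^\top g).$$

Each is bounded by one and is determined by at most $T\le n^{1/240}$ of the vectors $g_j$. Apply Hoeffding's inequality to the remaining vectors. The average of $\varphi$ over $g_1,\dots,g_n$ is within $n^{-1/3}$ of its Gaussian mean, except with probability $2e^{-n^{1/3}/16}$. By a union bound, we can fix vectors for which (4) and all these estimates hold.

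Now fix any policy and let $F(g)=\sum_\tau p(\tau\mid g)\mathbf 1_\tau(g)$. Expanding (3) around $O_0$ gives

$$F=\sum_{\tau,\iota,\iota'}(4\kappa)^{|\iota|+|\iota'|}\langle\bar\psi^\iota_\tau,\bar\psi^{\iota'}_\tau\rangle\,\varphi_{\tau,\iota,\iota'} .$$

Here $\bar\psi_\tau^\iota$ uses $O_0$ at times with $\iota_i=0$ and $E_{\iota_i}$ at the others. These vectors do not depend on $g$, and $\sum_\tau\|\bar\psi^\iota_\tau\|^2\le1$. By Cauchy–Schwarz, the absolute values of the coefficients sum to at most $(1+36\kappa)^{2T}\le e^{72k}$. Thus

$$\Big|\frac1n\sum_jF(g_j)-\mathbb EF(g)\Big|\le e^{72k}n^{-1/3}\le\frac18. \tag{5}$$

*Step 3: under a Gaussian parameter, all played actions are typical.* Define

$$\mathcal L_t=(\mathcal S_{\tau_t}\cup\{a_t\})\setminus\mathcal S_{\tau_{t-1}} .$$

This list is determined by $\tau_t$ and has at most $4T$ members. Since $\mathcal S_{\tau_0}$ is empty, $a_t\in\mathcal L_1\cup\dots\cup\mathcal L_t$.

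For $a\in\mathcal L_t$, put $v=(I+M_{\tau_{t-1}})^{-1}a$. Then $\|v\|\le1$ and

$$a=v+\frac kT\sum_{i<t}(a_i^\top v)a_i,\qquad \sum_{i<t}(a_i^\top v)^2=\frac Tk\,a^\top G_{\tau_{t-1}}a\le\frac T{4k^2}. \tag{6}$$

Fix $t$ and a position in the list, taking $v=0$ if that position is empty. Apply Lemma B.2 with $h_\tau=\pm Lv/2$. Its right side is at most $e^6$, so Markov's inequality gives

$$\Pr(|v^\top g|>L/2)\le2e^{6-L^2/8}.$$

There are at most $4T^2$ pairs of a time and a position. With probability at least $7/8$, all of them satisfy $|v^\top g|\le L/2$.

On this event, (6) and Cauchy–Schwarz give

$$|a^\top g|\le \frac L2+\frac12\max_{i<t}|a_i^\top g|\qquad(a\in\mathcal L_t).$$

By induction on $t$, every listed action is typical, and so is every played action. The norm condition on $g$ holds with probability at least $7/8$. Hence $\mathbb EF(g)\ge3/4$.

*Step 4: the hard instance.* By (5), some $j$ has $F(g_j)\ge1/2$. Set $\theta=\rho g_j$, so that $\|\theta\|\le2\rho\sqrt d\le1/2$. Give each typical action the oracle $O_a(g_j)$, whose mean is $a^\top\theta$. Give every other action the oracle $O[a^\top\theta]$. This is a valid linear bandit.

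By (3), a transcript of typical actions has the same probability here as in the clipped instance. So with probability at least $1/2$, every round has gap at least $\rho(\sqrt d/2-L)\ge\rho\sqrt d/4$. The regret is at least $T\rho\sqrt d/8$. ∎

*Proof of Theorem 3.1.* Lemma B.1 applied to the standard basis gives $\Phi(d)$.

Next let $n'=\min\{n,\lceil d^{r/2}\rceil\}$. By Hoeffding's inequality, there are $n'$ vectors in $\{\pm d^{-1/2}\}^d$ with $\beta=2\sqrt{\log n'/d}$. If $\beta>1/2$, then $d$ is bounded in terms of $\alpha$ and the first bound suffices. Otherwise Lemma B.1 gives $\gtrsim\Phi(\min\{n,d^{r/2}\})$.

Finally let $k=\min\{(\log n)/241,\ c\sqrt d\}$. If $k\ge\log T$, apply Proposition B.3. If $k<\log T$, the factor $\min\{\log n,\sqrt d\}$ is absorbed by $\gtrsim$. ∎

### B.2 Upper-bound details

We use two known results.

**Lemma B.4 (Estimation and design).**

1. *(Wu et al., 2023, as restated in Anonymous, 2026, Lemma B.4.) For $s\in(0,1]$ and $\delta<1/3$, the mean $\mu(a)$ can be estimated to within $s$, with failure probability $\delta$, using $s^{-r}\operatorname{polylog}(1/(s\delta))$ queries.*
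2. *(Anonymous, 2026, Lemma C.4.) Every finite $\mathcal V\subset\mathbb R^d$ has a distribution $\pi$, supported on at most $c_0d$ points, such that $M=\mathbb E_\pi aa^\top$ spans $\mathcal V$ and $a^\top M^+a\le c_1d$ on $\mathcal V$.*

We run every scalar estimate on fresh registers with $\delta=T^{-2}$. All accuracies used are at least $(dT)^{-C}$. In the analysis, we clip each output to $[\mu(a)-s,\mu(a)+s]$. At most $T$ estimates start within the horizon, so clipping changes the run with probability at most $1/T$ and changes the regret by at most $2$. We may therefore assume that $|\widehat\mu_s(a)-\mu(a)|\le s$ always holds. Write $f_s(a)=\mathbb E\widehat\mu_s(a)$.

**Lemma B.5 (Multilevel variables).**

1. *The variable (1) has mean $f_s(a)$, variance at most $(1+9J)\sigma^2$, and expected cost $\lesssim\sigma^{-r}+\sigma^{-2}s^{2-r}$.*
2. *Let $\epsilon=\gamma s$ with $\gamma=2^{-J}$. There is a variable $X(a)\in[-1,1]$ with mean $b(a)=(f_\epsilon(a)-f_s(a))/(3s)$ and expected cost $\lesssim\gamma\epsilon^{-r}$.*

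*Proof.* In (1), the means telescope. The $j$-th difference is at most $3\sigma2^{-j}$ in absolute value, so term $j$ has second moment at most $9\sigma^2$. The expected cost is $\lesssim\sum_{j\le J}4^{-j}(2^{-j}\sigma)^{-r}$, and the largest summand is the first or the last.

For the second part, select $j\in\{1,\dots,J\}$ with probability $2^{-j}$ and return

$$2^j\big(\widehat\mu_{2^{-j}s}(a)-\widehat\mu_{2^{1-j}s}(a)\big)/(3s).$$

Return $0$ with the remaining probability. The means telescope again. The cost is $\lesssim\sum_j2^{-j}(2^{-j}s)^{-r}$, whose largest summand is the last because $r\ge1$. ∎

**Lemma B.6 (From estimation to regret).** *Let $\mathcal A$ be finite and $K\ge1$. Suppose that for every $\mathcal V\subseteq\mathcal A$ and $\Delta\in[1/T,1]$, some procedure plays only in $\mathcal V$, has expected cost $\lesssim K\Delta^{-r}$, and estimates all means in $\mathcal V$ to within $\Delta$ with probability at least $2/3$. Then regret $\lesssim\Phi(K)$ is achievable.*

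*Proof.* Assume $K\le T$, since the claim is trivial otherwise. Action-wise medians of $O(\log T)$ runs reduce the failure probability to $T^{-2}$.

Run phases $\Delta=1,\frac12,\dots$ while $\Delta\ge\Delta_*:=(K/T)^{1/r}$. In each phase, discard the actions estimated more than $2\Delta$ below the best. Afterwards play any survivor. Stop when the horizon ends.

If all earlier phases succeed, an optimal action is active in phase $\Delta$ and all active gaps are at most $8\Delta$. That phase then has expected regret $\lesssim K\Delta^{1-r}\le\Phi(K)$. The final action costs at most $8T\Delta_*=8\Phi(K)$. Failures contribute $O(1)$. ∎

**Lemma B.7 (Finite-set estimation).** *Algorithm 1 estimates all means in $\mathcal V$ to within $\Delta$ with probability at least $0.9$. Its expected cost is $\lesssim d^{\max\{1,r/2\}}\log(2|\mathcal V|)\,\Delta^{-r}$.*

*Proof.* For Step 1, take $\lceil c_1d\,\pi(a)\rceil$ copies of each support point in Lemma B.4. For fixed $a$, the weights $w_i=a_i^\top V^+a$ satisfy $\sum_iw_ia_i=a$ and $\sum_iw_i^2\le1$. The prediction therefore has bias at most $s\sqrt N\le\sigma$ and variance at most $(1+9J)\sigma^2$. Its mean squared error is at most $\Delta^2/4$, so it is accurate with probability at least $3/4$. Medians and a union bound give simultaneous accuracy. One repetition costs $\lesssim N\sigma^{-r}(1+N^{r/2-1})$. ∎

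*Proof of Theorem 3.2.* Apply Lemma B.6 with either Lemma B.7 or a separate scalar estimate for each of the $n$ actions. ∎

## C OMITTED PROOFS FOR GENERAL ACTION SETS

### C.1 A kernel that detects linear correlation

**Lemma C.1 (Large inner products).** *Let $y,y'$ be i.i.d. vectors in a Euclidean space with $\|y\|\le2$. Suppose $\|Py\|^2\ge v$ almost surely, where $P$ is an orthogonal projection of rank at most $D$. For an integer $1\le\ell\le D$, put $\omega=\frac v3\sqrt{\ell/D}$. Then*

$$\Pr\big(\langle y,y'\rangle\ge\omega/2\big)\ge\tfrac14(\omega/4)^{2\ell+1}.$$

*Proof.* Let $U=\langle y,y'\rangle$. View $z=Py$ as a vector in $\mathbb R^D$, and let $g\sim N(0,I_D)$. By projection and Cauchy–Schwarz,

$$\mathbb EU^{2\ell}=\|\mathbb Ey^{\otimes2\ell}\|^2\ge\|\mathbb Ez^{\otimes2\ell}\|^2\ge\frac{\langle\mathbb Ez^{\otimes2\ell},\mathbb Eg^{\otimes2\ell}\rangle^2}{\|\mathbb Eg^{\otimes2\ell}\|^2}=\frac{(2\ell-1)!!\,(\mathbb E\|z\|^{2\ell})^2}{\mathbb E\|g\|^{2\ell}}.$$

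We have $(2\ell-1)!!\ge(\ell/3)^\ell$ and $\mathbb E\|g\|^{2\ell}\le(3D)^\ell$. Hence $\mathbb EU^{2\ell}\ge\omega^{2\ell}$.

Also $\mathbb EU^{2\ell+1}=\|\mathbb Ey^{\otimes(2\ell+1)}\|^2\ge0$, so

$$\mathbb EU_+^{2\ell+1}\ge\tfrac12\mathbb E|U|^{2\ell+1}\ge\tfrac12\omega^{2\ell+1}.$$

Values below $\omega/2$ contribute at most $\omega^{2\ell+1}/8$ to the left side. The claim follows because $U\le4$. ∎

Let $\pi$ be a distribution on a finite set. A *kernel* is a symmetric function $Q\ge0$ with $\mathbb E_{a\sim\pi}Q(a,a')=1$ for every $a'$. In the next lemma, $a$ and $a'$ are independent draws from $\pi$.

**Lemma C.2 (Universal kernel).** *Let $x(a)\in\mathbb R^D$ have mean zero and identity covariance under $\pi$. Let $1\le\ell\le D$ be an integer and $\gamma\in(0,1]$. There is a kernel $Q\le(2D/\gamma)^{C\ell}$ such that, for every function $b$ with $|b|\le1$,*

$$\mathbb E\big[Q(a,a')\tilde b(a)\tilde b(a')\big]\ge\eta\big(\|\mathbb E[xb]\|^2-\gamma^2\big),\qquad \eta=\frac{\sqrt{\ell/D}}{48\log(8/\gamma^2)},$$

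*where $\tilde b=b-\mathbb E_\pi b$ and $C$ is universal.*

*Proof.* Both sides are affine in $Q$ and in the matrix $\tilde b\tilde b^\top$. By the minimax theorem, it suffices to find a kernel that works on average for each finitely supported distribution over $b$.

Fix such a distribution and let $\Gamma=\mathbb E_b\|\mathbb E[xb]\|^2$. If $\Gamma\le\gamma^2$, take $Q=1$. Assume now that $\Gamma>\gamma^2$.

Regard $y(a):=\tilde b(a)$ as a vector in the $L^2$ space of the distribution over $b$. Then $\|y(a)\|\le2$. Let $P$ project onto the span of the $D$ vectors $\mathbb E_\pi[x_iy]$. Bessel's inequality gives $\mathbb E_\pi\|Py\|^2\ge\Gamma$, so

$$\int_{\Gamma/2}^4\pi(\|Py\|^2\ge v)\,dv\ge\Gamma/2 .$$

Hence, for some $v\in[\Gamma/2,4]$, the set $G=\{a:\|Py(a)\|^2\ge v\}$ satisfies

$$v\,\pi(G)\ge\frac{\Gamma}{2\log(8/\gamma^2)}. \tag{7}$$

Define $\omega$ as in Lemma C.1. Call a pair in $G\times G$ *good* if $\langle y(a),y(a')\rangle\ge\omega/2$. Set

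$$M=32\,\pi(G)^{-2}(4/\omega)^{2\ell+1}.$$

By (7) and $v\ge\gamma^2/2$, we have $M\le(2D/\gamma)^{C\ell}$. Consider the symmetric functions with values in $[0,M]$ that vanish off the good pairs and have row means at most one. Choose $Q_0$ among them to maximize $\mathbb EQ_0$.

Let $G'\subseteq G$ be the set of rows with mean below one. By maximality, $Q_0=M$ on every good pair in $G'\times G'$. If $\pi(G')\ge\pi(G)/2$, then Lemma C.1 applied to $\pi(\cdot\mid G')$ gives $\mathbb EQ_0\ge2$, which is impossible. Therefore $\mathbb EQ_0\ge\pi(G\setminus G')\ge\pi(G)/2$.

Put $q(a)=1-\frac12\mathbb E_{a'}Q_0(a,a')\in[\frac12,1]$ and

$$Q(a,a')=\tfrac12Q_0(a,a')+\frac{q(a)q(a')}{\mathbb Eq}.$$

This is a kernel bounded by $M$. Its second term contributes $\|\mathbb E[qy]\|^2/\mathbb Eq\ge0$. By (7),

$$\mathbb E\big[Q(a,a')\langle y(a),y(a')\rangle\big]\ge\frac{\pi(G)\,\omega}8\ge\eta\Gamma .\qquad∎$$

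### C.2 Subsets whose covariance survives conditioning

**Lemma C.3 (Cover or spread).** *Let $\mathcal V$ be a finite subset of the unit ball, $V\succ0$ and $m\ge1$. Let $i_*$ be the least integer with $2^{i_*}>d$. One of the following holds.*

1. *The set $\mathcal V$ has a partition into at most $e^{(i_*+1)m}$ cells, each of $\|\cdot\|_{V^{-1}}$-diameter at most $2\sqrt{i_*+1}$.*
2. *There are $S\subseteq\mathcal V$ and $D\le d$ with $e^m\le(1+2\|V^{-1}\|^{1/2})^{2D}$ and the following property. Under every distribution $\pi$ on $S$ with $\max_a\pi(a)\le e^m/(2|S|)$, the covariance of $V^{-1/2}a$ has $D$ eigenvalues that are at least $1/(8D)$.*

*Proof.* Replace each $a$ by $V^{-1/2}a$. Call an integer $i\ge0$ *feasible* if there are an orthogonal projection $P$ of rank below $2^i$ and a set $S\subseteq\mathcal V$ such that

$$|S|\ge e^{(i+1)m},\qquad \|P(a-a')\|^2\ge i+1\quad\text{for distinct }a,a'\in S.$$

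Zero is infeasible. If $i_*$ is infeasible, the Voronoi cells of a maximal $\sqrt{i_*+1}$-separated subset give the first alternative.

Otherwise take the least feasible $i$, with its $P$ and $S$, and set $D=2^{i-1}$. The bound on $e^m$ follows by comparing volumes in the range of $P$.

Suppose that for some admissible $\pi$, the $D$-th eigenvalue of $\operatorname{Cov}_\pi(Pa)$ is below $1/(8D)$. Let $P'$ project onto its leading $D-1$ eigenvectors within the range of $P$, or let $P'=P$ if that range is smaller. At most $D$ eigenvalues remain, so

$$\mathbb E_\pi\|(P-P')(a-\mathbb E_\pi a)\|^2<1/8 .$$

By Markov's inequality, this residual has norm at most $1/2$ on a set of mass at least $1/2$. That set has at least $|S|e^{-m}\ge e^{im}$ points. Any two of them satisfy $\|P'(a-a')\|^2\ge i$. Thus $i-1$ is feasible, a contradiction.

By interlacing, the eigenvalues of $\operatorname{Cov}_\pi(a)$ are at least those of $\operatorname{Cov}_\pi(Pa)$. ∎

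### C.3 The debiased design

**Proposition C.4.** *Let $r\ge2$ and $\sqrt d\le h\le2d$. Let $\epsilon$ and $\gamma$ be powers of two with $(dT)^{-C}\le\epsilon\le1/(2\sqrt d)$ and $\sqrt d/h\le\gamma^2\le1$. At expected cost $\lesssim d\,h^{-1}\gamma^{-3}\epsilon^{-r}$, Algorithm 2 yields a partition of $\mathcal V$ and a sampler of vectors $Z\in\mathbb R^d$ with the following properties.*

1. *The logarithm of the number of cells is $\lesssim h$.*
2. *One sample has expected cost $\lesssim(\epsilon/\gamma)^{2-r}$.*
3. *Given the design, every difference $z$ of two actions in the same cell satisfies*
$$\mathbb E(z^\top Z)^2\lesssim d,\qquad |z^\top(\mathbb EZ-\theta)|\le\Xi .$$
*Here $\Xi$ does not depend on $z$, and its expectation over the design is $\lesssim\sqrt d\,\epsilon$.*

*Proof.* Put $\Lambda=\log(2d/\epsilon)$, $s=\epsilon/\gamma\le1$, and $m=C_1\Lambda^2h$ for a large constant $C_1$.

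*Parameters of one walk.* Since $\|V^{-1}\|^{1/2}\le1/\epsilon$, the second alternative of Lemma C.3 implies $D\ge m/(2\Lambda)\ge h$. Set

$$\ell=\lfloor h^2\gamma^4/D\rfloor,\qquad N=\lceil4/(\eta\gamma^2)\rceil,$$

with $\eta$ from Lemma C.2. Since $h^2\gamma^4\ge d\ge D\ge h$, we have $1\le\ell\le D$. Moreover,

$$N\le C\Lambda\frac{D}{h\gamma^4},\qquad \ell N\le C\Lambda h .$$

One update multiplies each probability by at most $e^{C\ell\Lambda}$. For large $C_1$, every iterate therefore satisfies $\max_a\pi(a)\le e^m/(2|S|)$. So Lemma C.3 applies throughout the walk, and the features $x$ are well defined.

*Correlation at the end of a walk.* Let $b$ be the function of Lemma B.5. One update changes $\mathbb E_\pi b$, in expectation, by

$$\mathbb E\Big[\frac{1+b(a')}2\,Q(a,a')\,\tilde b(a)\Big]=\frac12\mathbb E\big[Q(a,a')\tilde b(a)\tilde b(a')\big]\ge\frac\eta2\big(\|\mathbb E_\pi[xb]\|^2-\gamma^2\big).$$

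The equality uses $\mathbb E[Q(a,a')\tilde b(a)]=0$. Over $N$ updates, the total change is at most $2$. The uniformly selected iterate therefore satisfies

$$\mathbb E\|\mathbb E_\pi[xb]\|^2\le\gamma^2+\frac4{\eta N}\le2\gamma^2 .$$

Index the stored walks by $k$ and put $\beta_k=\mathbb E_{\pi_k}[x_k(f_s-\mu)]$. We have $f_s-\mu=(f_\epsilon-\mu)-3sb$ and $|f_\epsilon-\mu|\le\epsilon$. Conditional on everything before walk $k$, Bessel's inequality gives

$$\mathbb E\|\beta_k\|^2\le2\epsilon^2+36s^2\gamma^2=38\epsilon^2. \tag{8}$$

*Total cost.* In Step 5, the $D$ squared singular values of $V^{-1/2}H$ are the leading eigenvalues of $\operatorname{Cov}_\pi(V^{-1/2}a)$. Each is at least $1/(8D)$, so $\det V$ grows by a factor of at least $2^D$. Also $\|H\|\le1$. Writing $W=\sum_kD_k$, at every stage we have

$$2^W\le\Big(1+\frac{8W}{d\epsilon^2}\Big)^d .$$

Hence $W\le Cd\Lambda$, and the algorithm stops. It makes $\lesssim d/(h\gamma^4)$ updates in total, each of expected cost $\lesssim\gamma\epsilon^{-r}$. The final partition has the claimed size, and $\|z\|_{V^{-1}}\lesssim1$ for differences within a cell.

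*The sampler.* Let $V=d\epsilon^2I+\sum_k8D_kH_kH_k^\top$ be the final matrix. Draw $k$ with probability $D_k/W$, draw $a\sim\pi_k$, and return

$$Z=8W\,V^{-1}H_k\,x_k(a)\,Y(a;1,s).$$

If no walk was run, return $Z=0$. Lemma B.5 gives the cost of a sample and $\mathbb E[Y^2\mid a]\lesssim1$. Thus

$$\mathbb E(z^\top Z)^2\lesssim W\sum_k8D_k\|H_k^\top V^{-1}z\|^2\le W\|z\|_{V^{-1}}^2\lesssim d .$$

Since $\mathbb E_{\pi_k}[x_k\mu]=H_k^\top\theta$,

$$\mathbb EZ-\theta=-d\epsilon^2V^{-1}\theta+V^{-1}\sum_k8D_kH_k\beta_k .$$

By Cauchy–Schwarz,

$$\|\mathbb EZ-\theta\|_V\le\sqrt d\,\epsilon+\Big(\sum_k8D_k\|\beta_k\|^2\Big)^{1/2}.$$

Each $D_k$ is determined before walk $k$ begins. By (8) and $W\le Cd\Lambda$, the right side has expectation $\lesssim\sqrt d\,\epsilon$. Multiplying by the bound on $\|z\|_{V^{-1}}$ defines $\Xi$. ∎

### C.4 Proof of Theorem 4.1

The lower bound is Theorem 3.1 with $n=\infty$.

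For the upper bound, replace $\mathcal A$ by a $1/T$-net inside $\mathcal A$ with at most $(3T)^d$ points. This adds at most one to the regret. Fix an active set $\mathcal V$ and a value $\epsilon$ allowed by Proposition C.4. We estimate all means in $\mathcal V$ with error $\lesssim\sqrt d\,\epsilon$.

*Chaining.* Let $h_i=2^i\sqrt d$ for $0\le i\le I$, where $I$ is the first index with $h_I\ge d$. Put

$$t=\min\Big\{\frac12,\frac2{r+1}\Big\},\qquad \gamma_i=2^{-\lfloor ti\rfloor}.$$

Then $\gamma_i^2\ge\sqrt d/h_i$. Apply Proposition C.4 to each pair $(h_i,\gamma_i)$ to obtain a partition and a sampler $Z_i$.

Let $\mathcal P_i$ be the common refinement of partitions $0,\dots,i$, and let $\mathcal P_{I+1}$ consist of singletons. Then $\log|\mathcal P_0|\lesssim\sqrt d$ and $\log|\mathcal P_{i+1}|\lesssim h_i$. Choose a representative in each cell, and let $a^{(i)}$ represent the cell of $a$ in $\mathcal P_i$. We have

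$$a=a^{(0)}+\sum_{i=0}^I\big(a^{(i+1)}-a^{(i)}\big).$$

*The first term.* Apply Lemma B.7 to the representatives $a^{(0)}$, with accuracy $\sqrt d\,\epsilon$. Since $r\ge2$, this costs $\lesssim\sqrt d\,\epsilon^{-r}$.

*The increments.* The $i$-th increment takes at most $|\mathcal P_{i+1}|$ values. Each value $z$ is a difference within one cell of partition $i$. Draw $O(\log((I+2)|\mathcal P_{i+1}|))$ groups of $\epsilon^{-2}$ fresh samples of $Z_i$. Estimate $z^\top\theta$ by the median of the group averages of $z^\top Z_i$. This costs $\lesssim h_i\gamma_i^{r-2}\epsilon^{-r}$.

By Chebyshev's inequality, median amplification and a union bound, all these medians are within $\lesssim\sqrt d\,\epsilon$ of $z^\top\mathbb EZ_i$ with probability at least $0.9$. By Markov's inequality, $\sum_i\Xi_i\lesssim\sqrt d\,\epsilon$ with probability at least $0.9$. Summing along the chain, every action is estimated with error $\lesssim\sqrt d\,\epsilon$, with overall probability at least $0.7$.

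*Total cost.* All queries are made in $\mathcal V$. Their expected number is

$$\lesssim\epsilon^{-r}\sum_{i=0}^I\Big(\frac d{h_i\gamma_i^3}+h_i\gamma_i^{r-2}\Big)\lesssim\sqrt d\,\epsilon^{-r}\sum_{i=0}^I\Big(2^{i(3t-1)}+2^{i(1-t(r-2))}\Big).$$

Since $t(r+1)\le2$, the second summand is at least the first. Using $2^I<2\sqrt d$, the cost is $\lesssim d^{\zeta}\epsilon^{-r}$ with

$$\zeta=\max\Big\{\frac12,\ 1-\frac{t(r-2)}2\Big\}=\max\Big\{\frac12,\ \frac3{r+1},\ \frac{6-r}4\Big\}.$$

For a target accuracy $\Delta\in[1/T,1]$, choose $\epsilon$ smaller than $\Delta/\sqrt d$ by a sufficient polylogarithmic factor. The hypothesis of Lemma B.6 then holds with $K=d^{r/2+\zeta}$, which proves the upper bound. Finally, $\alpha\le1/9$ is equivalent to $r\ge5$, and then $\zeta=1/2$. ∎
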